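# The Tabular Barrier: Bi-level Reward Learning Cannot Save Labels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Reward-Net (MRN) trains a reward function so that the Q-function it induces agrees with preference labels. Its purpose is to save labels, but its guarantees concern only stationary points. We show that, in general, no efficient algorithm can deliver the savings of this objective. We consider a known MDP with $S$ states, a linear reward, uniformly sampled comparisons, and a teacher who follows MRN's Q-value preference model exactly. Under the learning with errors assumption, for every $\delta>0$ there are instances on which the global bi-level optimum needs $S^{O(\delta)}$ labels, while every polynomial-time learner fails with $S^{1-\delta}$ labels. This is nearly tight, since fitting a table and ignoring the reward features takes $S^{1+O(\delta)}$ labels. In particular, the bi-level objective cannot be efficiently minimized to within an additive constant. Under the sparse noisy parity assumption, the barrier persists at inverse-polynomial accuracy when the number of actions, the coverage coefficient and the horizon are all constant.

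## 1 Introduction

Reinforcement learning needs a reward function, and for many tasks a good one is hard to write down. Preference-based reinforcement learning (PbRL) learns it from a teacher who compares pairs of behaviors [2, 3]. Comparisons are expensive, so the main measure of a PbRL method is the number of labels it uses.

Liu, Bai, Du and Yang [1] proposed to reduce this number by judging a reward through its Q-function. In their method, MRN, an inner problem computes the Q-function of the current reward. An outer problem adjusts the reward so that differences of Q-values predict the labels. The idea is attractive because a reward with few parameters determines, through the Bellman equation, a Q-function that may be very complicated. A few labels should therefore generalize to many states.

However, the outer problem is nonconvex. The analysis in [1] and later work on bi-level RL [10, 11, 12] bound gradient norms, which say little about the learned Q-function or policy. Statistical analyses do control these, but they assume a linear Q-function or access to a global optimizer [6, 7]. This leaves open whether an efficient algorithm can turn a simple reward class into label savings.

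In this work, we answer the question negatively, in a setting without the usual obstacles. The transition table is given, the data cover every policy, the reward is linear, and the preference model is correct. Planning for any reward takes polynomial time. The difficulty is that the maximum in the Bellman equation can cancel the reward's linear dependence on its parameters at every state, leaving a pseudorandom Q-function.

Our contributions are the following. First, we show that the worst-case label complexity of efficient learners is essentially linear in the number of states, even when an arbitrarily small power of that number suffices statistically. The bound applies to every efficient learner, whatever its architecture or loss. Second, we deduce that the bi-level objective is hard to approximate even on well-specified data. Last, we show that the barrier does not require many actions or a long horizon, and that it disappears on the same instances if the teacher compares rewards.

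## 2 Related Work

**Preference-based Reinforcement Learning.** The standard model scores a segment by its summed reward [2, 3]. Models involving values appear in [1, 4, 5]. The closest positive results concern comparisons of actions by their optimal Q-values. Zhu, Jordan and Jiao [6] assume that the Q-function is linear, which makes estimation convex. Zhan et al. [7] allow general function classes and use a global maximum likelihood estimator. Our Theorem 1 is a routine bound of this type, included for comparison. Recent lower bounds for trajectory-level feedback [8, 9] are statistical, whereas our instances are statistically easy.

**Bi-level Optimization.** Algorithms for bi-level RL reach stationary points at polynomial rates [10, 11, 12]. Kang, Yoganarasimhan and Jain [13] obtain global convergence for dynamic discrete choice, using a Polyak–Łojasiewicz property of a parametrized Q-function. General bi-level programs are hard in the worst case [14]. That fact does not address well-specified random data, or learners that never solve the program. Our result covers both.

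**Computational Lower Bounds.** Kane et al. [15] prove hardness for RL with linear optimal values, and Golowich, Moitra and Rohatgi [16] separate exploration from regression. Both use state spaces too large to enumerate. In our instances the learner reads the whole MDP. Trade-offs between sample size and running time in supervised learning appear in [17, 18].

We borrow several tools. Quadratic features and periodic functions were used for lattice-based hardness of learning in [19, 20]. Our distances come from Chinese remainder codes [21] and small-bias sets [22]. The label simulation is a Bernoulli factory in the spirit of [23], and the cancellation in our MDP is reminiscent of reward shaping [24].

## 3 Preliminaries

**Reinforcement Learning with Linear Rewards.** An instance is an MDP with $S$ states, $A$ actions, known transitions $P$, a uniform initial state, and discount factor $\gamma=1-1/H$. Write $x=(s,a)$ for a state-action pair. Known features $\phi(x)\in\mathbb R^d$ satisfy $\|\phi(x)\|_1\le1$. Each $\psi\in[-1,1]^d$ defines a reward $r_\psi=\langle\phi,\psi\rangle$ and a Q-function
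$$Q_\psi(s,a)=r_\psi(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}Q_\psi(s',a').\tag{1}$$
The true parameter $\psi^*$ is unknown. We assume that $Q^*=Q_{\psi^*}$ satisfies $|Q^*|\le1$.

Let $d^\pi$ be the normalized discounted state occupancy of a policy $\pi$. The coverage coefficient is $C=S\max_{\pi,s}d^\pi(s)$. By the performance difference lemma [25], the return lost by $\pi$ is
$$\mathrm{Gap}(\pi)=H\,\mathbb E_{s\sim d^\pi,\,a\sim\pi}\Big[\max_{a'}Q^*(s,a')-Q^*(s,a)\Big].\tag{2}$$

**Q-value Preferences.** MRN compares two segments through the Q-values of their first state-action pairs [1, Eq. (6)]. We let the teacher follow this model. A label is a triple $(x,x',y)$, where $x,x'$ are independent and uniform, $y\in\{\pm1\}$, and
$$\Pr[y=1\mid x,x']=\sigma\big(Q^*(x)-Q^*(x')\big),\qquad\sigma(t)=1/(1+e^{-t}).\tag{3}$$

**Hardness Assumptions.** Each lower bound uses one of two assumptions.

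*Learning with errors (LWE).* Let $q=q(n)\ge n$ be efficiently computable and polynomially bounded. Draw the coordinates of $z\in\mathbb Z^n$, and each error $e$, from the discrete Gaussian of width $n^{3/4}$ conditioned on $[-n,n]$. A sample is $(\mathbf a,\langle\mathbf a,z\rangle+e\bmod q)$ with $\mathbf a$ uniform in $\mathbb Z_q^n$. The assumption is that no polynomial-time algorithm distinguishes such samples from uniform ones with non-negligible advantage. It follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [26, 27, 28].

*Sparse learning parity with noise (sparse LPN).* Let $z$ be uniform in $\mathbb F_2^n$. A sample consists of $\ell$ independent uniform indices and the sum of the corresponding bits of $z$, flipped with probability $1/4$. The assumption is that for every $b$ there is an odd $\ell\ge3$ for which every polynomial-time algorithm has advantage $o(1)$ in distinguishing $n^b$ samples from samples with uniform bits. See [29, 30] for this problem and evidence of its hardness.

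## 4 The Tabular Barrier

In this section, we state the learning problem, construct the hard instances, and give the main results.

### 4.1 The Objective

Given $m$ labels, the cross-entropy of a table $f$ is
$$\widehat{\mathcal L}(f)=-\frac1m\sum_{(x,x',y)}\log\sigma\big(y(f(x)-f(x'))\big).$$
When the inner problem is solved exactly, the bi-level objective of [1, Eq. (8)] becomes
$$\min_{\psi\in[-1,1]^d}\widehat{\mathcal L}(Q_\psi)\quad\text{s.t.}\quad Q_\psi\text{ solves (1)}.\tag{4}$$
Entropy regularization is treated in Section 5.

A *learner* receives the tables $P$ and $\phi$, the discount factor and the labels. It outputs a table $\widehat Q$ and a policy $\widehat\pi$, neither of which has to come from a reward. It is *efficient* if it runs in randomized time polynomial in $S,A,d,H,m$. Labels determine $Q^*$ only up to a constant, so we measure accuracy by
$$\mathcal E(\widehat Q)=\mathbb E_{x,x'}\min\Big\{1,\big|(\widehat Q-Q^*)(x)-(\widehat Q-Q^*)(x')\big|^2\Big\}.$$

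### 4.2 The Hard Instances

Each instance is a collection of small goal-reaching tasks that share a secret. We first state what we need from the goals. A character of a finite abelian group is a homomorphism to the complex unit circle, and we write Fourier expansions as $f=\sum_\chi\hat f(\chi)\chi$.

**Definition 1.** A *goal source of order $k$* consists, for each large $n$, of a finite abelian group $G$, a subset $\Omega$, a random secret $z$, an independent context $u\sim\rho$, and a goal $g(u,z)\in\Omega$. It has a character $\chi_0$ of order $p\ge2$ that takes each of its values equally often on $\Omega$, and a set $\Theta$ of characters closed under conjugation. A character is *admissible* if it is a power of $\chi_0$ times at most $k$ members of $\Theta$. We require three properties.

- **(G1) Linear penalty.** For an integer $B$, a function $N:\Omega^2\to[0,B]$ vanishes on the diagonal and is at least $1$ elsewhere. It satisfies $N(w,g(u,z))=\langle\nu(u,w),\psi(z)\rangle$, where $\|\nu(u,w)\|_1\le B$ and $\psi(z)\in[-1,1]^{d-1}$.
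- **(G2) Separation.** An even function $D_1:G\to[0,1]$ has $D_1(0)=0$, and $D_1(v-w)\ge3/4$ for distinct $v,w\in\Omega$. Its Fourier coefficients are supported on $\Theta\cup\{1\}$ and have absolute sum at most $2$.
- **(G3) Hidden characters.** There are two oracles that answer a nontrivial admissible $\chi$ with a fresh pair $(u,\zeta)$. In both, $u\sim\rho$ and $|\zeta|\le\Lambda$ for a constant $\Lambda\ge1$. The *planted* oracle draws $z$ once and has $\mathbb E[\zeta\mid u,z]=\chi(g(u,z))$. The *null* oracle has $\mathbb E[\zeta\mid u]=0$. Every polynomial-time algorithm making at most $T^k$ calls has advantage $o(1/p)$ in distinguishing them, where $T=\max\{n,d,B,|\Omega|\}$.

We also require that $T$ and $|G|$ are polynomial in $n$, that $\rho$ can be sampled efficiently, and that all these functions can be computed efficiently.

Appendix D constructs sources of every order from either assumption.

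**Parameters.** Set
$$\lambda=\frac1{4k\Lambda},\qquad\tau=\frac{\lambda^2}{20},\qquad\varepsilon=\frac1T,\qquad\eta=\frac{\varepsilon}{4B},\qquad K=T^k.$$
Choose an amplitude $\beta\in[\varepsilon,\tau/4]$ and let $H=\lceil4\beta/\eta\rceil$. Define a distance on $G$ by
$$D=\beta D_0+\varepsilon D_1,\qquad D_0=|1-\chi_0|/2.$$

**The MDP: A Penalty and Its Refund.** Draw a secret $z$ and independent contexts $u_1,\dots,u_K$, and put $g_i=g(u_i,z)$. The states are the pairs $(i,v)\in[K]\times\Omega$. Action $w\in\Omega$ leads from $(i,v)$ to $(i,w)$ and earns
$$r((i,v),w)=\kappa(v,w)-\eta N(w,g_i),\qquad\kappa(v,w)=\frac{\eta N(v,w)-D(v-w)}{\gamma}.\tag{5}$$
This reward is linear, with $\phi=(\kappa(v,w),-\eta\nu(u_i,w))$ and $\psi^*=(1,\psi(z))$.

An agent that moves to $w$ pays the penalty $\eta N(w,g_i)$, which is linear in the unknown parameter. If it then moves to the goal, the known term $\kappa$ refunds exactly this penalty. The distance $D$ makes that move optimal, so the penalty appears in no Q-value.

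**Lemma 1.** *The construction is a valid instance with $C\le A=|\Omega|$, and*
$$Q^*((i,v),w)=\kappa(v,w)-D(w-g_i).\tag{6}$$
*At every state $(i,v)$, the Q-value of $g_i$ exceeds that of every other action by at least $\eta/2$.*

The derivation is in Appendix B. The logistic function in (3) multiplies together the characters that occur in $D$. A product that is not admissible carries a factor $\varepsilon^{k+1}$, which is too small to detect with $K=\varepsilon^{-k}$ contexts. The reduction in Appendix A makes this precise.

### 4.3 Label Complexity

Theorem 1 gives upper bounds, and Theorems 2 and 3 give the lower bounds. The proofs are in Appendix C.

**Theorem 1.** *The following hold for every instance and every $m\ge2$.*

*(a) If $\widehat\psi$ minimizes (4) to within $\xi$, then $\mathbb E\,\mathcal E(Q_{\widehat\psi})=O(\xi+d\log(mH)/m)$.*

*(b) Minimizing $\widehat{\mathcal L}$ to within $1/m$ over all tables with entries in $[-1,1]$ is efficient and gives $\mathbb E\,\mathcal E(\widehat Q)=O(SA\log(m)/m)$.*

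*(c) A policy that is greedy for $\widehat Q$ has $\mathrm{Gap}\le4H\sqrt{CA\,\mathcal E(\widehat Q)}$.*

*(d) If the teacher uses $r_{\psi^*}$ in place of $Q^*$ in (3), an efficient learner achieves $\mathbb E\,\mathrm{Gap}=O(H\sqrt{CAd\log(m)/m})$.*

**Theorem 2.** *Assume LWE. For every $\delta\in(0,1)$ there are a constant $c>0$ and a sequence of distributions over instances, with deterministic transitions, $S\to\infty$ and $d,A,C,H\le S^\delta$, for which the following holds. Every efficient learner that uses at most $S^{1-\delta}$ labels has, for all large $S$,*
$$\mathbb E\,\mathcal E(\widehat Q)\ge c\qquad\text{and}\qquad\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge c.$$

**Theorem 3.** *Assume sparse LPN. Then the conclusion of Theorem 2 holds with $A$ and $C$ bounded by constants depending only on $\delta$. It also holds with $A$, $C$ and $H$ all bounded by such constants, if $c$ is replaced by $S^{-\delta}$.*

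**Corollary 1.** *Under either assumption, there is a constant $\xi>0$ such that no efficient algorithm minimizes (4) to within $\xi$ with probability $1-o(1)$, even when the labels follow (3).*

Table 1 compares the bounds. Since $\delta$ is arbitrary, the exponent of $S$ for efficient learners cannot be improved in either direction.

Table 1: Labels needed for constant accuracy on the instances of Theorem 2.

| Teacher compares | Learner | Time | Labels |
|---|---|---|---|
| Q-values | global optimum of (4) | unrestricted | $\tilde O(S^{5\delta})$ |
| Q-values | any | polynomial | more than $S^{1-\delta}$ |
| Q-values | table, ignoring features | polynomial | $\tilde O(S^{1+5\delta})$ |
| rewards | logistic regression | polynomial | $\tilde O(S^{5\delta})$ |

## 5 Variations

**Entropy Regularization.** MRN uses a soft critic. Suppose the teacher's Q-function replaces the maximum in (1) by $\alpha\log\sum_{a'}e^{Q(s',a')/\alpha}$. By Lemma 1, the soft Bellman operator moves $Q^*$ by at most $\alpha Ae^{-\eta/(2\alpha)}$. By contraction, its fixed point is within $H\alpha Ae^{-\eta/(2\alpha)}$ of $Q^*$.

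Our instances have $S^\delta\ge T^3$ and $\eta\ge1/(4T^2)$. For $\alpha\le S^{-\delta}$ the distance is therefore at most $\mathrm{poly}(T)e^{-T/8}$, and the law of the data changes by $o(1)$ in total variation. Theorems 2 and 3 thus hold at all such temperatures.

**Choice of Pairs.** The reduction produces labels one at a time, after seeing each pair. The lower bounds therefore also hold when the learner chooses pairs adaptively, provided that each context occurs at most $k$ times among the compared items (Lemma 4). The two items of a pair may share a state.

## 6 Conclusion

We determined the worst-case label complexity of efficiently learning a linear reward from Q-value preferences, up to an arbitrarily small power of the number of states. The global optimum of MRN's objective is label-efficient. Under LWE, however, no polynomial-time method can in general do substantially better than fitting a table. Any efficient global guarantee for this objective must therefore use assumptions beyond realizability, known dynamics and coverage.

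**Limitations.** The lower bounds are conditional and concern constructed instances. The constant $c$ is small, of order $\delta^4$ in Theorem 2, and the policy gap is measured in total discounted return. We do not cover noiseless teachers, large entropy temperatures, or learners that query one context many times. The experiments in [1] use a return-based teacher and an additional supervised loss, so our results do not contradict them.

## A The Reduction

The reduction must produce labels without knowing the goals. It does so from noisy observations of the goals, which we call tokens. Real numbers are computed to polynomially many bits, which changes all distributions negligibly. Asymptotic notation refers to $n\to\infty$ with $k$ and $\Lambda$ fixed.

**Sampling Characters.** We have
$$|\sin(t/2)|=\frac2\pi-\frac2\pi\sum_{j\ne0}\frac{e^{\mathrm ijt}}{4j^2-1}.$$
Hence $\hat D_0$ is supported on powers of $\chi_0$ and has absolute sum at most $4/\pi$. By (G2), $\sum_\chi|\hat D(\chi)|\le4\beta/\pi+2\varepsilon\le\tau$.

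Define a distribution $\mu$ by $\mu(\chi)=|\hat D(\chi)|/\tau$ for $\chi\ne1$, with the remaining mass on the trivial character. On its support put $b(\chi)=\hat D(\chi)/(\tau\mu(\chi))$. Then
$$|b(\chi)|\le1,\qquad D/\tau=\mathbb E_{\chi\sim\mu}[b(\chi)\chi].\tag{7}$$
Characters in the support that are not powers of $\chi_0$ belong to $\Theta$ and have total mass at most $2\varepsilon/\tau$.

**Tokens.** A *token for the goal $g$* is drawn as follows. Choose $j\ge0$ with probability $2^{-j-1}$. Draw $\chi^{(1)},\dots,\chi^{(j)}$ independently from $\mu$, and let $\theta$ be their product. Finally, draw a fourth root of unity $\omega$ with probability
$$\tfrac14\big(1+\lambda\bar\omega\theta(g)+\lambda\omega\overline{\theta(g)}\big).\tag{8}$$
Only $\omega$ depends on $g$. Since $\sum\omega=\sum\omega^2=0$, we have $\mathbb E[\omega\mid\theta]=\lambda\theta(g)$.

Let $\mathbb U_p$ denote the $p$-th roots of unity. A *predictor* is a polynomial-time algorithm that receives the contexts and labels, and outputs a function $F_i:\mathbb U_p\to[0,1]$ for each $i\in[K]$. Write $F_i(t)=\sum_{j=0}^{p-1}\hat F_i(j)t^j$.

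---

**Algorithm 1** Distinguisher

**Input:** an oracle as in (G3), and a predictor that uses $m$ labels

1. Choose $I\in[K]$ and $J\in\{1,\dots,p-1\}$ uniformly.
2. Call the oracle on $\chi_0^J$ to obtain $(u_I,\zeta)$.
3. For each $i\ne I$, generate $u_i$ and $k$ tokens by Lemma 3. Abort if this fails.
4. Run the predictor. Label each pair by Lemma 2, spending one unused token for each of its two items. Abort if a required token is unavailable.

**Output:** $\mathrm{Re}(\hat F_I(J)\zeta)/\Lambda$, or $0$ after an abort

---

## B Derivation of the Q-function

*Proof of Lemma 1.* We have $0\le D\le2\beta$ and $0\le\eta N\le\varepsilon/4$. Since $H\ge16$, the values of $\kappa$ lie in an interval that contains $0$ and has length at most $3\beta$. Hence $\|\phi\|_1\le1$, and the right side of (6) is at most $1$ in absolute value. The index $i$ never changes along a trajectory, so $d^\pi(i,v)\le1/K$ and $C\le|\Omega|$.

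Fix $i$, write $g=g_i$, and let $Q(v,w)=\kappa(v,w)-D(w-g)$. For $w\ne g$,
$$\begin{aligned}\gamma\big(Q(v,g)-Q(v,w)\big)={}&\big[D(v-w)+D(w-g)-D(v-g)\big]\\&+\eta\big[N(v,g)-N(v,w)\big]-D(w-g)/H.\end{aligned}\tag{9}$$
The subtracted term $D(w-g)/H$ is at most $2\beta/H\le\eta/2$. For the other two terms there are two cases.

- If $w=v$, the first is zero and the second is at least $\eta$.
- If $w\ne v$, the first is at least $\varepsilon(\frac34+\frac34-1)=\varepsilon/2$, by (G2) and the triangle inequality for $D_0$. The second is at least $-\eta B=-\varepsilon/4$. Their sum is at least $\varepsilon/4\ge\eta$.

So (9) is at least $\eta/2$, and $\max_wQ(v,w)=Q(v,g)=\kappa(v,g)$ for every $v$. It follows that
$$r((i,v),w)+\gamma\max_{w'}Q(w,w')=\kappa(v,w)-\eta N(w,g)+\eta N(w,g)-D(w-g)=Q(v,w).$$
Thus $Q$ is the unique solution of (1). $\square$

## C Proofs for Label Complexity

**Lemma 2.** *Let $x=((i,v),w)$ and $x'=((i',v'),w')$, possibly with $i=i'$. From independent tokens for $g_i$ and $g_{i'}$, one can efficiently sample a label with law (3).*

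*Proof.* From the first token compute
$$Z=\frac\omega\lambda\prod_{l=1}^jb(\chi^{(l)})\overline{\chi^{(l)}(w)}.$$
Then $|Z|\le1/\lambda$. By (7) and the evenness of $D$, we have $\mathbb E[Z\mid j]=(D(w-g_i)/\tau)^j$. Define $j'$ and $Z'$ in the same way from the second token and $w'$.

Consider the known function
$$h(X,X')=\tanh\frac{\kappa(v,w)-\kappa(v',w')-\tau X+\tau X'}2=\sum_{j,j'\ge0}h_{jj'}X^jX'^{j'}.$$
For complex $|X|,|X'|\le2$, the argument of $\tanh$ has modulus at most $5\tau/2<1$. Since $|\tanh t|\le2|t|$ for $|t|\le1$, we get $|h|\le5\tau$ there. Cauchy's estimate gives $|h_{jj'}|\le5\tau2^{-j-j'}$. Therefore
$$Y=\mathrm{Re}\big(2^{j+j'+2}h_{jj'}ZZ'\big)$$
satisfies $|Y|\le20\tau/\lambda^2=1$.

Output $y=1$ with probability $(1+Y)/2$, and $y=-1$ otherwise. By independence and (6),
$$\mathbb Ey=h\Big(\frac{D(w-g_i)}\tau,\frac{D(w'-g_{i'})}\tau\Big)=\tanh\frac{Q^*(x)-Q^*(x')}2.$$
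This is (3). $\square$

**Lemma 3.** *There is an efficient procedure that makes at most one oracle call and outputs a context $u$ and $k$ tokens. It fails with probability $O(\varepsilon^{k+1})$. With the planted oracle and any fixed $z$, its output can be coupled to equal, unless it fails, a context $u\sim\rho$ together with $k$ independent tokens for $g(u,z)$.*

*Proof.* First draw the characters of all $k$ tokens, and let $\theta_1,\dots,\theta_k$ be their products. Fail if more than $k$ of the drawn characters are not powers of $\chi_0$. The number $R$ of drawn characters is a sum of $k$ geometric variables. So the failure probability is at most
$$\mathbb E\binom R{k+1}(2\varepsilon/\tau)^{k+1}=O(\varepsilon^{k+1}).$$

Otherwise $\theta^e=\prod_l\theta_l^{e_l}$ is admissible for every $e\in\{-1,0,1\}^k$. Write $|e|=\sum_l|e_l|$ and $\omega^{-e}=\prod_l\omega_l^{-e_l}$. Multiplying out (8), the required law of $(\omega_1,\dots,\omega_k)$ is
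$$4^{-k}\Big(1+\sum_{e\ne0}\lambda^{|e|}\,\mathrm{Re}\big(\omega^{-e}\theta^e(g)\big)\Big).\tag{10}$$
The total weight in this sum is
$$W=\sum_{e\ne0}\lambda^{|e|}=(1+2\lambda)^k-1\le\exp\big(1/(2\Lambda)\big)-1\le1/\Lambda.$$

Choose $e\ne0$ with probability $\lambda^{|e|}/W$, and call the oracle on $\theta^e$ to obtain $(u,\zeta)$. If $\theta^e$ is trivial, instead draw $u\sim\rho$ and put $\zeta=1$. Then draw $(\omega_1,\dots,\omega_k)$ with probability
$$4^{-k}\big(1+W\,\mathrm{Re}(\omega^{-e}\zeta)\big).$$
This is a distribution under either oracle, because $W|\zeta|\le1$ and $\sum_\omega\omega^{-e}=0$.

The law of $u$ does not depend on $e$, so conditioning on $u$ leaves the law of $e$ unchanged. With the planted oracle, averaging over $\zeta$ and $e$ now gives (10) with $g=g(u,z)$. $\square$

**Lemma 4.** *Let $m\le K/T^2$. Suppose that the pairs are uniform, or are chosen adaptively so that each context occurs in at most $k$ of the $2m$ items. Then every predictor satisfies*
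$$\mathbb E\,\frac1K\sum_iF_i(\chi_0(g_i))=\mathbb E\,\frac1K\sum_i\hat F_i(0)+o(1).$$

*Proof.* Algorithm 1 runs in polynomial time, makes at most $K$ oracle calls, and has output in $[-1,1]$. The predictor sees $u_I$ but never $J$ or $\zeta$. With the null oracle, the expected output is therefore zero.

Now take the planted oracle, and let $E$ be the event of no abort. Given $z$ and $u_I$, the pair $(J,\zeta)$ is independent of $E$ and $F_I$. Moreover, $J$ is still uniform, since $u_I\sim\rho$ for every $J$. The expected output is thus
$$\frac{\mathbb E\big[\mathbf 1_E\big(F_I(\chi_0(g_I))-\hat F_I(0)\big)\big]}{\Lambda(p-1)}.$$
An output in $[-1,1]$ can be used as the bias of a coin, so (G3) implies that the numerator is $o(1)$.

By Lemmas 2 and 3, the run can be coupled with the real experiment, augmented by an independent uniform $I$, so that they agree until an abort. There are three causes of an abort.

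- Token generation fails with probability $O(K\varepsilon^{k+1})=O(1/T)$.
- Context $I$ is queried with probability at most $2m/K\le2/T^2$.
- For uniform pairs, some context occurs more than $k$ times with probability at most $K(2m/K)^{k+1}=o(1)$. For adaptive pairs this is excluded by hypothesis.

Hence $\Pr(E)=1-o(1)$. Averaging over $I$ in the real experiment proves the claim. $\square$

**Lemma 5.** *Under the conditions of Lemma 4, every efficient learner has $\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge\beta/2$ for all large $n$. If $\beta=\tau/4$, it also has $\mathbb E\,\mathcal E(\widehat Q)\ge\beta^2/100$.*

*Proof.* We start with the policy. Let $F_i(t)$ be the normalized discounted frequency with which $\widehat\pi$, started uniformly in context $i$, plays an action $w$ with $\chi_0(w)=t$. These functions are efficiently computable from the known transitions, and $\hat F_i(0)=1/p$. By (2) and Lemma 1,
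$$\mathrm{Gap}(\widehat\pi)\ge\frac{H\eta}2\Big(1-\frac1K\sum_iF_i(\chi_0(g_i))\Big).$$
Since $H\eta\ge4\beta$, Lemma 4 gives $\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge2\beta(1-1/p-o(1))\ge\beta/2$.

For the Q-function, define
$$\|f\|_i^2=\mathbb E\min\{1,|f(x)-f(x')|^2\},$$
where $x,x'$ are independent and uniform within context $i$. The map $\|\cdot\|_i$ is even and satisfies the triangle inequality. Comparing $x$ and $x'$ with a third item, uniform over the whole MDP, gives
$$\frac1K\sum_i\|\widehat Q-Q^*\|_i^2\le4\mathcal E(\widehat Q).$$

For $t\in\mathbb U_p$, let
$$\bar Q_t((i,v),w)=\kappa(v,w)-\beta|\chi_0(w)-t|/2,\qquad F_i(t)=\|\widehat Q-\bar Q_t\|_i^2.$$
These $F_i$ again define a predictor. On context $i$, the difference $\bar Q_{\chi_0(g_i)}-Q^*$ takes values in $[0,\varepsilon]$. Therefore
$$\frac1K\sum_iF_i(\chi_0(g_i))\le8\mathcal E(\widehat Q)+2\varepsilon^2.\tag{11}$$

Next let $t,t'\in\mathbb U_p$ and $w,w'\in\Omega$ be independent and uniform. Consider the four variables obtained from $|\chi_0(w)-t|/2$ by choosing either of $w,w'$ and either of $t,t'$. They are pairwise independent, and each has variance
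$$V=\frac12-\Big(\frac1p\cot\frac\pi{2p}\Big)^2\ge\frac12-\frac4{\pi^2}>0.09.$$
The truncation in $\|\bar Q_t-\bar Q_{t'}\|_i$ is inactive because $2\beta\le1$. Thus
$$4\beta^2V=\mathbb E_{t,t'}\|\bar Q_t-\bar Q_{t'}\|_i^2\le\mathbb E_{t,t'}\big[2F_i(t)+2F_i(t')\big]=4\hat F_i(0).\tag{12}$$
Combining (11), (12) and Lemma 4 gives $8\,\mathbb E\,\mathcal E(\widehat Q)\ge0.09\beta^2-o(1)$. The claim follows because $\beta=\tau/4$ is constant. $\square$

**Proof of Theorem 2.** Take the source of Lemma 6 with $k=\lceil3/\delta\rceil$, and let $\beta=\tau/4$. Then $S=K|\Omega|$ is polynomial in $n$, and $S^\delta\ge T^3$. We have $d,A,C\le T$ and $H\le T^2$, so all four are at most $S^\delta$. Also $S^{1-\delta}\le KT/T^3=K/T^2$. Lemma 5 applies and gives the result with $c=\beta^2/100$. $\square$

**Proof of Theorem 3.** Use the source of Lemma 7 with the same $k$. Now $|\Omega|$ and $B$ are constants. The choice $\beta=\tau/4$ gives the first claim as above.

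For the second claim choose $\beta=\varepsilon$, so that $H=16B$. Lemma 5 gives $\mathbb E\,\mathrm{Gap}\ge1/(2T)$ for every efficient learner, including the one that acts greedily on $\widehat Q$. Theorem 1(c) and Jensen's inequality then give $\mathbb E\,\mathcal E(\widehat Q)\ge1/(64T^2H^2CA)$. For large $n$, both bounds exceed $T^{-3}\ge S^{-\delta}$. $\square$

**Proof of Theorem 1.** Let the labels follow (3) with a table $f^*$ in place of $Q^*$, where $|f^*|\le1$, and define $\mathcal E$ relative to $f^*$. Let $\mathcal F\ni f^*$ be a class of tables with a $1/m$-cover $\mathcal N$ in the supremum norm.

Write $p_f$ for the conditional law of $y$ under $f$, and let $\mathsf h^2(f)=1-\mathbb E\sqrt{p_f/p_{f^*}}$ be the squared Hellinger distance. For fixed $f$,
$$\mathbb E\exp\Big(-\frac m2\big(\widehat{\mathcal L}(f)-\widehat{\mathcal L}(f^*)\big)\Big)=(1-\mathsf h^2(f))^m\le e^{-m\mathsf h^2(f)}.$$
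By Markov's inequality and a union bound, with probability at least $1-1/m$ every $f\in\mathcal N$ satisfies
$$\mathsf h^2(f)\le\tfrac12\big(\widehat{\mathcal L}(f)-\widehat{\mathcal L}(f^*)\big)+\log(m|\mathcal N|)/m.$$

For $|t^*|\le2$ we have $|\sigma(t)-\sigma(t^*)|\ge\sigma'(3)\min\{1,|t-t^*|\}$. Squared total variation is at most twice the squared Hellinger distance, so $\mathcal E(f)=O(\mathsf h^2(f))$. Moving $f$ by $1/m$ changes $\widehat{\mathcal L}$ and $\mathcal E$ by $O(1/m)$. On the same event, every $\xi$-minimizer $\hat f$ over $\mathcal F$ therefore has
$$\mathcal E(\hat f)=O\big(\xi+\log(m|\mathcal N|)/m\big).\tag{13}$$
The bound also holds in expectation, since $\mathcal E\le1$.

(a) We have $\|Q_\psi-Q_{\psi'}\|_\infty\le H\|\psi-\psi'\|_\infty$, so we may take $\log|\mathcal N|=O(d\log(mH))$.

(b) Here $\log|\mathcal N|=O(SA\log m)$. The objective is convex and Lipschitz on a box, so it can be minimized to within $1/m$ efficiently.

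(c) By averaging over $x'$, there is a constant $b$ for which $e=\min\{1,|\widehat Q-Q^*-b|\}$ satisfies $\mathbb E_xe(x)^2\le\mathcal E(\widehat Q)$. At a state $s$, let $a^*$ be optimal and let $\hat a$ be the greedy action. Since $|Q^*|\le1$,
$$Q^*(s,a^*)-Q^*(s,\hat a)\le2e(s,a^*)+2e(s,\hat a).$$
For $s\sim d^{\widehat\pi}$, both $(s,a^*)$ and $(s,\hat a)$ have density at most $CA$ relative to the uniform distribution. Apply Cauchy–Schwarz and (2).

(d) Minimize the convex function $\widehat{\mathcal L}(r_\psi)$ to within $1/m$, and plan for the resulting reward $\hat r$. By (13) with $f^*=r_{\psi^*}$, we get $\mathbb E\,\mathcal E(\hat r)=O(d\log(m)/m)$. Since $|\hat r-r_{\psi^*}|\le2$, some constant $b$ satisfies $\mathbb E_x(\hat r-r_{\psi^*}-b)^2\le16\mathcal E(\hat r)$. The return of every policy under $\hat r-b$ is then within $4H\sqrt{CA\,\mathcal E(\hat r)}$ of its true return. The planned policy loses at most twice this amount. $\square$

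**Proof of Corollary 1.** Take $\delta=1/3$ and $m=\lfloor S^{2/3}\rfloor$ in Theorem 2, or in the first part of Theorem 3. Then $d\log(mH)/m\to0$. By (13), such an algorithm would give an efficient learner with $\mathbb E\,\mathcal E=O(\xi)+o(1)$. This is less than $c$ for a small enough constant $\xi$. $\square$

## D Details of the Goal Sources

### D.1 A Source from LWE

**Lemma 6.** *Under LWE, there is a goal source of every constant order $k$, with $\Lambda=2$.*

*Proof.* Let $L=4(k+4)$. For large $n$, take the first $L+1$ primes $p_0,\dots,p_L$ in $[6n,12n]$, and let $q$ be their product. Put $G=\mathbb Z_q$ and $\chi_0(t)=\exp(2\pi\mathrm it/p_0)$. Let $\Theta$ consist of the characters whose order is one of $p_1,\dots,p_L$. The secret $z$ is the LWE secret.

For each $k$-element subset $U\subseteq[L]$, let $q_U=p_0\prod_{l\in U}p_l$. A context $u\in\mathbb Z^n$ is a sum of independent vectors, one uniform in $\{0,\dots,q_U-1\}^n$ for each $U$. Thus $u$ is exactly uniform modulo every $q_U$. For large $n$, we also have $n\|u\|_1\le n^{k+4}$. Define
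$$\Omega=\{-p_0n^{k+4},\dots,p_0n^{k+4}-1\},\qquad g(u,z)=\langle u,z\rangle\in\Omega.$$

A nonzero difference of elements of $\Omega$ has absolute value below $24n^{k+5}<(6n)^{k+5}$. It is therefore divisible by at most $k+4$ of the primes. In particular, $\Omega$ embeds in $G$. The character $\chi_0$ is equidistributed on $\Omega$, because $\Omega$ is an interval whose length is a multiple of $p_0$.

*(G1).* Let $N(v,w)=(v-w)^2$, computed in $\mathbb Z$. Take $\nu(u,w)=(w,-nu)^{\otimes2}$ and $\psi(z)=(1,z/n)^{\otimes2}$. Then $\|\nu\|_1=(|w|+n\|u\|_1)^2\le|\Omega|^2$. So (G1) holds with $B=|\Omega|^2$ and $d=(n+1)^2+1$.

*(G2).* Let $D_1(t)$ be the fraction of $l\in[L]$ with $p_l\nmid t$. For nonzero differences of elements of $\Omega$, it is at least $1-(k+4)/L=3/4$. The indicator of $p_l\mid t$ is the average of the characters of order dividing $p_l$. This gives the Fourier conditions.

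*(G3).* A nontrivial admissible character has the form $\chi(t)=\exp(2\pi\mathrm ijt/q')$, where $\gcd(j,q')=1$, $q'\ge6n$, and $q'$ divides some $q_U$. Given a fresh sample $(\mathbf a,b)$ modulo $q$, draw $u$ from $\rho$ conditioned on $ju\equiv\mathbf a\pmod{q'}$. To do this, draw the other summands first, and then draw the summand for $U$ uniformly from the required residue class. Both $ju$ under $\rho$ and $\mathbf a$ are uniform modulo $q'$, so the resulting $u$ has law $\rho$. Put
$$\zeta=\frac{\exp(2\pi\mathrm ib/q')}{\mathbb E_e\cos(2\pi e/q')}.$$
The denominator is at least $1/2$, because $|e|\le n\le q'/6$.

For an LWE sample, $b\equiv j\langle u,z\rangle+e\pmod{q'}$, where $e$ is symmetric and independent of $(u,z)$. Hence $\mathbb E[\zeta\mid u,z]=\chi(g(u,z))$. For a uniform sample, $\mathbb E[\zeta\mid u]=0$. By LWE, the advantage in distinguishing these two oracles is negligible, and so it is $o(1/p_0)$. $\square$

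### D.2 A Source from Sparse LPN

**Lemma 7.** *Under sparse LPN, there is a goal source of every constant order $k$ in which $|\Omega|$ and $B$ do not depend on $n$.*

*Proof.* Let $\ell$ be the odd sparsity given by the assumption for $n^{k+2}$ samples. For a large constant $M$, put $G=\Omega=\mathbb F_2^M$ and $L=200M$. There are vectors $t_0,\dots,t_L\in\mathbb F_2^M$ with two properties.

- For every $v\ne0$, the fraction $f(v)$ of $l\in[L]$ with $\langle t_l,v\rangle=1$ lies in $[0.45,0.55]$.
- Every nonempty subfamily of at most $k+1$ vectors has a sum of Hamming weight at least $\ell^2$.

Indeed, for independent uniform vectors the first property fails with probability at most $2^{M+1}e^{-M}$, by Hoeffding's inequality. The second fails with probability at most $\mathrm{poly}(M)2^{-M}$. Both bounds tend to zero as $M$ grows.

Let $\chi_l(v)=(-1)^{\langle t_l,v\rangle}$ and $\Theta=\{\chi_1,\dots,\chi_L\}$. Then $\chi_0$ has order $p=2$ and is equidistributed. A context $u$ is uniform in $[n]^M$, and $g(u,z)=(z_{u_1},\dots,z_{u_M})$.

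*(G1).* Let $N$ be the Hamming distance. Then $N(w,g)=\sum_l\big(w_l+(1-2w_l)z_{u_l}\big)$ is linear in $\psi(z)=(1,z)$. We may take $B=2M$ and $d=n+2$, so that $T=n+2$ for large $n$.

*(G2).* Take $D_1=f/0.55$, where $f=\frac12-\frac1{2L}\sum_{l=1}^L\chi_l$.

*(G3).* A nontrivial admissible character $\chi$ is a parity of $h$ coordinates, with $\ell^2\le h\le M$. Choose $j\in\{\lceil h/\ell\rceil,\lceil h/\ell\rceil+1\}$ with $j\equiv h\pmod2$. Since $\ell$ is odd, $r=(j\ell-h)/2$ is an integer, and $0\le r\le\ell-1\le j-1$.

Take $j$ samples in sequence. For samples $2,\dots,r+1$, reject until the first index equals the last index of the preceding sample. Add the $j$ observed bits. The $r$ matched pairs of indices cancel, and the remaining $h$ indices are independent and uniform. Place them in the coordinates of $u$ on which $\chi$ depends, and fill the other coordinates uniformly.

If the sum of the observed bits is $b$, put $\zeta=2^j(-1)^b$. Each noise bit contributes a factor $1/2$ to the mean of $(-1)^b$. So $\mathbb E[\zeta\mid u,z]=\chi(g(u,z))$ for planted samples, while $\mathbb E[\zeta\mid u]=0$ for uniform bits. We may take $\Lambda=2^M$.

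One call uses $O(n)$ samples in expectation. By Markov's inequality, $T^k$ calls use at most $n^{k+2}$ samples with probability $1-o(1)$. The distinguishing advantage is therefore $o(1)$, which proves (G3) since $p=2$. $\square$
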